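\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathcal{E}}

\begin{document}

\title{A Short Proof of Weak Convergence for the Double Inertial Forward-Backward Splitting Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
I\c{s}\i k, Karahan and Erkaymaz showed that a relaxed forward-backward algorithm with two inertial parameters converges weakly to a zero of the sum of a co-coercive operator and a maximal monotone operator. We give a short, self-contained proof of their theorem. A linear change of variable removes both inertial terms from the increments, and the resulting error is bounded by the triangle inequality in $\ell^2$. No multi-step energy function has to be constructed. The proof covers the whole parameter range of the theorem and uses only one of the four inequalities that couple its parameters.
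\end{abstract}

\noindent\textbf{Keywords:} double inertial extrapolation, forward-backward splitting, monotone inclusion, weak convergence

\section{Introduction}

Throughout, $H$ is a real Hilbert space. Given an $\alpha$-co-coercive operator $A:H\to H$ and a maximal monotone operator $B:H\to 2^H$, the monotone inclusion problem asks for a point $z\in H$ with
\begin{equation}\label{problem}
0\in Az+Bz.
\end{equation}
Composite convex minimization is the model case. The forward-backward method (see Lions and Mercier \cite{LM}) solves (\ref{problem}) by iterating the operator
\begin{equation}\label{T}
\T:=(I+\lambda B)^{-1}(I-\lambda A),\qquad 0<\lambda<2\alpha .
\end{equation}

In 2001, Alvarez and Attouch \cite{AA} brought the inertial step of Polyak \cite{Pol} to maximal monotone operators. With relaxation and a constant inertial parameter, their idea leads to the scheme
\[
w_k=p_k+\vartheta(p_k-p_{k-1}),\qquad p_{k+1}=(1-\E_k)w_k+\E_k\T w_k ,
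\]
which is covered by the work of Attouch and Cabot \cite{AC} and of Maul\'en, Fierro and Peypouquet \cite{MFP}.

In 2022, Iyiola and Shehu \cite{IS} proved weak convergence of the proximal point algorithm ($A=0$, $\E_k=1$) with the two-step extrapolation
\[
w_k=p_k+\vartheta(p_k-p_{k-1})+\delta(p_{k-1}-p_{k-2}),\qquad \delta\le 0\le\vartheta .
\]
In 2023, Jolaoso et al.\ \cite{JSYX} studied a forward-backward method with two inertial parameters. In 2025, I\c{s}\i k, Karahan and Erkaymaz \cite{IKE} treated this extrapolation for problem (\ref{problem}) with variable relaxation. Their convergence theorem is the subject of this paper.

The proofs in \cite{IS} and \cite{IKE} follow the same plan. They expand $\|w_k-z\|^2$ by a three-point identity, estimate three cross terms in $\|p_{k+1}-w_k\|^2$, and assemble an energy of the form
\begin{equation}\label{energy}
\|p_k-z\|^2-\vartheta\|p_{k-1}-z\|^2-\delta\|p_{k-2}-z\|^2
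+c_0\|p_k-p_{k-1}\|^2+c_1\|p_{k-1}-p_{k-2}\|^2 .
\end{equation}
Separate computations show that this energy is nonnegative and nonincreasing. Since it is not a distance, Opial's argument is then reworked for a combination of three squared distances. This last step is still found in recent work on two-step methods \cite{PLA}.

Our contribution is a proof that needs none of these steps. We follow the ordinary distance from a solution to the single point
\[
q_k=\frac{p_k-\vartheta p_{k-1}-\delta p_{k-2}}{1-\vartheta-\delta}.
\]
The increment $q_{k+1}-q_k$ is a positive multiple of $\T w_k-w_k$. Thus $\{q_k\}$ performs a relaxed iteration without inertia, with the residual evaluated at $w_k$ instead of $q_k$. The triangle inequality in $\ell^2$ shows that the discrepancy $q_k-w_k$ is small enough to be absorbed.

The ingredients have earlier sources. For $\delta=0$, this change of variable was used for the heavy-ball method by Ghadimi, Feyzmahdavian and Johansson \cite{GFJ}. They control the discrepancy through values of the objective function, which problem (\ref{problem}) does not have. The numerator of $q_k$ occurs in \cite{IKE,IS}, in the final comparison of two weak cluster points. Treating the evaluation point as a perturbation of an auxiliary iterate is the viewpoint of Mania et al.\ \cite{Man}. Estimates in truncated $\ell^2$ norms come from the small-gain and passivity arguments of control theory \cite{Zam}; see \cite{LRP,MF} for control-theoretic treatments of momentum methods. To our knowledge, these ideas have not previously been combined to prove the present theorem.

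\section{Preliminaries}

We write $\to$ for strong convergence, $\rightharpoonup$ for weak convergence, and $F(\T)$ for the set of fixed points of $\T$. Recall the following notions.
\begin{description}
\item[(i)] $A$ is \emph{$\alpha$-co-coercive}, where $\alpha>0$, if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ for all $x,y\in H$.
\item[(ii)] $B$ is \emph{monotone} if $\langle f-g,x-y\rangle\ge0$ whenever $f\in Bx$ and $g\in By$. It is \emph{maximal monotone} if, in addition, it has no proper monotone extension.
\end{description}
By Minty's theorem, the resolvent $(I+\lambda B)^{-1}$ of a maximal monotone operator is single-valued and defined on all of $H$ \cite{BC}. So (\ref{T}) defines a map $\T:H\to H$, and $F(\T)=(A+B)^{-1}(0)$ directly from the definition. Put
\[
\kappa:=\frac{2\alpha}{4\alpha-\lambda}\in\Big(\frac12,1\Big).
\]

We need the same two classical facts as for the method without inertia (see \cite{BC}). The first says that $\T$ is $\kappa$-averaged. The second combines Opial's lemma \cite{Op} with Browder's demiclosedness principle. Their standard proofs are included for completeness.

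\begin{lemma}\label{averaged}
For $x,y\in H$ and $r=(x-\T x)-(y-\T y)$, we have $2\kappa\langle r,x-y\rangle\ge\|r\|^2$.
\end{lemma}

\begin{proof}
Let $a=Ax-Ay$. Since $x-\T x-\lambda Ax\in\lambda B(\T x)$, and likewise for $y$, monotonicity gives $\langle r-\lambda a,\,x-y-r\rangle\ge0$. By co-coercivity,
\[
\langle r,x-y\rangle\ge\|r\|^2+\lambda\alpha\|a\|^2-\lambda\|a\|\|r\|
\ge\Big(1-\frac{\lambda}{4\alpha}\Big)\|r\|^2=\frac{\|r\|^2}{2\kappa}.\qedhere
\]
\end{proof}

\begin{lemma}\label{opial}
Suppose that $F(\T)\neq\emptyset$, that $x_k-\T x_k\to0$, and that $\lim_k\|x_k-z\|$ exists for every $z\in F(\T)$. Then $\{x_k\}$ converges weakly to a point of $F(\T)$.
\end{lemma}

\begin{proof}
The sequence is bounded. If $x_{k_j}\rightharpoonup y$, then Lemma \ref{averaged} with $x=x_{k_j}$ gives $\|y-\T y\|^2\le0$ in the limit, so $y\in F(\T)$. If $y,y'$ are weak cluster points, then $\|x_k-y\|^2-\|x_k-y'\|^2$ converges, and hence so does $\langle x_k,y-y'\rangle$. The latter limit equals both $\langle y,y-y'\rangle$ and $\langle y',y-y'\rangle$, so $y=y'$.
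\end{proof}

\section{Main Results}

We first recall the algorithm and the standing assumptions of \cite{IKE}.

\begin{algorithm}[Algorithm 1* of \cite{IKE}]\label{alg}
\mbox{}

\textbf{Step 1.} Fix $\lambda\in(0,2\alpha)$, $\vartheta\in[0,1)$, $\delta\le0$, $\{\E_k\}\subset(0,1)$ and any $p_{-1},p_0,p_1\in H$.

\textbf{Step 2.} For $k=1,2,\dots$, with $\T$ as in (\ref{T}), compute
\begin{align*}
w_k&=p_k+\vartheta(p_k-p_{k-1})+\delta(p_{k-1}-p_{k-2}),\\
p_{k+1}&=(1-\E_k)w_k+\E_k\T w_k .
\end{align*}
\end{algorithm}

\noindent\textbf{Assumption A}
\begin{description}
\item[(i)] $A$ is $\alpha$-co-coercive and $B$ is maximal monotone.
\item[(ii)] $(A+B)^{-1}(0)\neq\emptyset$.
\end{description}

\noindent\textbf{Assumption B}
\begin{description}
\item[(i)] There are constants $\underline{\E},\overline{\E}$ with $0<\underline{\E}\le\E_k\le\overline{\E}<1$ for all $k\ge1$. We abbreviate $\rho:=\underline{\E}(1-\kappa)/\kappa$.
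\item[(ii)] $\displaystyle\vartheta<\min\Big\{\frac13,\frac{\rho}{\rho+2}\Big\}$.
\item[(iii)] $\displaystyle\delta>\frac{2\vartheta}{\rho}-(1-\vartheta)$, \quad
$\displaystyle\delta>\frac{\vartheta(1+\vartheta)-\rho(1-\vartheta)^2}{(1+\vartheta)(1+\rho)}$, \quad and
\begin{equation}\label{B}
\vartheta(1+\vartheta)-\rho(1-\vartheta)^2<\delta(1+2\vartheta-\delta)+2\rho(1+\vartheta)\delta+\rho\delta^2 .
\end{equation}
\end{description}

Of the four inequalities in (ii) and (iii), we use only (\ref{B}). In terms of $s:=\vartheta-\delta=\vartheta+|\delta|$, it reads
\[
s(1+s)<\rho\big[(1-s)^2+4\vartheta\delta\big].
\]
Since $\vartheta\delta\le0$ and $0<\rho<1/\kappa-1<1$, it gives $s(1+s)<(1/\kappa-1)(1-s)^2\le(1-s)^2$. Hence $s<1/3$ and
\begin{equation}\label{C}
\frac{1-s+2s^2}{(1-s)^2}<\frac1\kappa .
\end{equation}

\begin{lemma}\label{main}
Under Assumptions A and B, the sequences of Algorithm \ref{alg} satisfy $p_{k+1}-w_k\to0$ and $w_k-p_k\to0$, and $\lim_k\|w_k-z\|$ exists for every $z\in F(\T)$.
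\end{lemma}

\begin{proof}
Let $c=1-\vartheta-\delta=1-s+2|\delta|>0$, and set
\begin{align*}
d_k&=p_k-p_{k-1}, & v_k&=w_k-p_k=\vartheta d_k+\delta d_{k-1},\\
q_k&=(p_k-\vartheta p_{k-1}-\delta p_{k-2})/c, & u_k&=p_{k+1}-w_k=\E_k(\T w_k-w_k).
\end{align*}
Then $d_{k+1}=u_k+v_k$ and $c(q_k-p_k)=\delta d_k+v_k$. Therefore
\[
c(q_{k+1}-q_k)=u_k,\qquad e_k:=c(q_k-w_k)=\delta d_k+(\vartheta+\delta)v_k .
\]
Fix $z\in F(\T)$. Lemma \ref{averaged} with $x=w_k$ and $y=z$ gives
\begin{equation}\label{angle}
2\langle u_k,w_k-z\rangle\le-\frac{\|u_k\|^2}{\kappa\E_k}\le-\frac{\|u_k\|^2}{\kappa}.
\end{equation}
Expanding the square, we obtain
\begin{equation}\label{step}
\begin{aligned}
c^2\|q_{k+1}-z\|^2-c^2\|q_k-z\|^2
&=\|u_k\|^2+2\langle u_k,\,c(w_k-z)+e_k\rangle\\
&\le\Big(1-\frac c\kappa\Big)\|u_k\|^2+2\|u_k\|\|e_k\| .
\end{aligned}
\end{equation}

To bound the last term, write $|x|_n=(\sum_{k=1}^n\|x_k\|^2)^{1/2}$ for a sequence $x$ in $H$, and let $D_n=(\sum_{k=0}^n\|d_k\|^2)^{1/2}$ and $M=\|d_0\|+\|d_1\|$. Apply the triangle inequality for $|\cdot|_n$ to the formulas for $v_k$, $e_k$ and $d_{k+1}$, in this order. Since $|\vartheta+\delta|\le s$, we get
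\begin{equation}\label{triangle}
|v|_n\le sD_n,\qquad |e|_n\le(|\delta|+s^2)D_n,\qquad D_n\le M+|u|_n+sD_n .
\end{equation}
Thus $|e|_n\le L(|u|_n+M)$, where $L=(|\delta|+s^2)/(1-s)$. Summing (\ref{step}) over $k=1,\dots,n$ and using the Cauchy--Schwarz inequality, we find
\[
\Big(\frac c\kappa-1-2L\Big)|u|_n^2\le c^2\|q_1-z\|^2+2LM|u|_n .
\]
The coefficient on the left is positive, because $c\ge1-s$ and (\ref{C}) give
\[
1+2L=\frac{c+2s^2}{1-s}\le c\,\frac{1-s+2s^2}{(1-s)^2}<\frac c\kappa .
\]
So $|u|_n$ is bounded in $n$, and by (\ref{triangle}) so are $D_n$, $|v|_n$ and $|e|_n$. In particular, $u_k,v_k,e_k\to0$ and $\sum_k\|u_k\|\|e_k\|<\infty$.

Finally, by (\ref{step}) and $c/\kappa>1$, the nonnegative sequence $c^2\|q_k-z\|^2+2\sum_{j\ge k}\|u_j\|\|e_j\|$ is nonincreasing. Hence $\|q_k-z\|$ converges. So does $\|w_k-z\|$, since $q_k-w_k=e_k/c\to0$.
\end{proof}

The convergence theorem of \cite{IKE} follows at once.

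\begin{theorem}\label{thm}
Under Assumptions A and B, the sequence $\{p_k\}$ of Algorithm \ref{alg} converges weakly to a solution of (\ref{problem}).
\end{theorem}

\begin{proof}
By Lemma \ref{main}, $\|\T w_k-w_k\|\le\|p_{k+1}-w_k\|/\underline{\E}\to0$, and $\|w_k-z\|$ converges for every $z\in F(\T)$. Lemma \ref{opial} gives $w_k\rightharpoonup p^*\in F(\T)=(A+B)^{-1}(0)$. Since $w_k-p_k\to0$, also $p_k\rightharpoonup p^*$.
\end{proof}

\begin{remark}
Our wording differs from that of \cite{IKE} in two places. First, the constants $\underline{\E},\overline{\E}$ are called $\E_1,\E_2$ there, and the range of $k$ in Assumption B(i) is misprinted as $1\le k\le2$; the proof there uses the lower bound for every $k$. Second, the statement of the theorem there names only Assumption A, while Assumption B is imposed beforehand and is used in the proof. It cannot simply be dropped. For $H=\mathbb{R}$, $A=B=0$, $\vartheta=0$, $\delta=-1$ and $(p_{-1},p_0,p_1)=(0,0,1)$, the algorithm produces the periodic sequence $0,0,1,1,0,0,1,1,\dots$.
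\end{remark}

\section{Conclusion and Discussion}

We have proved the theorem of \cite{IKE} for its full range of parameters and for arbitrary starting points. Beyond the two facts needed for the method without inertia, the proof rests on one expanded square, (\ref{step}), and the three triangle inequalities (\ref{triangle}). These replace the construction of the energy (\ref{energy}), the checks on its sign and its coefficients, and the three-term version of Opial's argument. Even for $\delta=0$, the proof avoids two steps of the one-step analysis in \cite[Theorem 4]{MFP}: showing that an indefinite energy stays nonnegative, and solving a second-order difference inequality for $\|p_k-z\|^2$.

The argument also proves more than was stated. In (\ref{angle}), the last denominator $\kappa$ may be replaced by $\kappa\sup_k\E_k$, and the same replacement can be made in every later line. The bound $s<1/3$ was used only through $s<1$. Hence, for $\delta\le0\le\vartheta$, Theorem \ref{thm} remains true when Assumption B and the restriction $\E_k<1$ are replaced by
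\[
s=\vartheta+|\delta|<1,\qquad
0<\inf_k\E_k\le\sup_k\E_k<\frac{(1-s)^2}{\kappa(1-s+2s^2)} .
\]
For $\delta=0$ and constant $\E_k$, this is the known one-step condition \cite[Section 4.3]{MFP}. For $A=0$, Lemma \ref{averaged} holds with $\kappa=1/2$, and with $\E_k=1$ the condition becomes $3s<1$. This contains the region $3s<1+4\vartheta\delta$ of \cite[Theorem 3.2]{IS}, so the same proof yields that theorem as well.

\begin{thebibliography}{99}

\bibitem{AA} Alvarez, F., \& Attouch, H. (2001). An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. Set-Valued Analysis, 9, 3--11.

\bibitem{AC} Attouch, H., \& Cabot, A. (2019). Convergence of a relaxed inertial forward-backward algorithm for structured monotone inclusions. Applied Mathematics and Optimization, 80, 547--598.

\bibitem{BC} Bauschke, H. H., \& Combettes, P. L. (2017). Convex Analysis and Monotone Operator Theory in Hilbert Spaces (2nd ed.). Springer.

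\bibitem{GFJ} Ghadimi, E., Feyzmahdavian, H. R., \& Johansson, M. (2014). Global convergence of the heavy-ball method for convex optimization. arXiv:1412.7457.

\bibitem{IKE} I\c{s}\i k, \.{I}., Karahan, I., \& Erkaymaz, O. (2025). A double inertial forward-backward splitting algorithm with applications to regression and classification problems. arXiv:2505.03794.

\bibitem{IS} Iyiola, O. S., \& Shehu, Y. (2022). Convergence results of two-step inertial proximal point algorithm. Applied Numerical Mathematics, 182, 57--75. Numbering as in arXiv:2207.09668.

\bibitem{JSYX} Jolaoso, L. O., Shehu, Y., Yao, J. C., \& Xu, R. (2023). Double inertial parameters forward-backward splitting method: Applications to compressed sensing, image processing, and SCAD penalty problems. Journal of Nonlinear and Variational Analysis, 7(4).

\bibitem{LRP} Lessard, L., Recht, B., \& Packard, A. (2016). Analysis and design of optimization algorithms via integral quadratic constraints. SIAM Journal on Optimization, 26(1), 57--95.

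\bibitem{LM} Lions, P. L., \& Mercier, B. (1979). Splitting algorithms for the sum of two nonlinear operators. SIAM Journal on Numerical Analysis, 16(6), 964--979.

\bibitem{Man} Mania, H., Pan, X., Papailiopoulos, D., Recht, B., Ramchandran, K., \& Jordan, M. I. (2017). Perturbed iterate analysis for asynchronous stochastic optimization. SIAM Journal on Optimization, 27(4), 2202--2229.

\bibitem{MFP} Maul\'en, J. J., Fierro, I., \& Peypouquet, J. (2024). Inertial Krasnoselskii--Mann iterations. Set-Valued and Variational Analysis, 32. Numbering as in arXiv:2210.03791.

\bibitem{MF} Moalemi, S., \& Forbes, J. R. (2026). A passivity-based analysis of first-order momentum-based methods. arXiv:2608.05492.

\bibitem{Op} Opial, Z. (1967). Weak convergence of the sequence of successive approximations for nonexpansive mappings. Bulletin of the American Mathematical Society, 73, 591--597.

\bibitem{PLA} Peng, J.-W., Luo, J.-J., \& Adamu, A. (2026). A two-step inertial method with a new step-size rule for variational inequalities in Hilbert spaces. arXiv:2601.10370.

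\bibitem{Pol} Polyak, B. T. (1964). Some methods of speeding up the convergence of iteration methods. USSR Computational Mathematics and Mathematical Physics, 4(5), 1--17.

\bibitem{Zam} Zames, G. (1966). On the input-output stability of time-varying nonlinear feedback systems, Part I. IEEE Transactions on Automatic Control, 11(2), 228--238.

\end{thebibliography}

\end{document}
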